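# Rankings of the Optimal Dividend Barriers in a Renewal Risk Model With Phase-Type Distributed Interclaim Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the optimal dividend barriers of the different phases can be ranked in a renewal risk model with phase-type interclaim times and observable phases. We fix the claim intensities and the transition graph of the phases and let the transition rates vary. For exponential claims and a premium rate above an explicit bound, a strict ranking occurs if and only if every phase either has an edge to a phase ranked above it, or has a larger claim intensity than all phases ranked below it. If the claim intensities are positive and the claim distribution may also vary, the strict rankings that occur are exactly those satisfying a weaker condition on paths in the graph. The two answers already differ for four phases. For exponential claims we also obtain a sharp bound on the distance from the highest barrier to the barrier of any phase with positive claim intensity, and a logarithmic formula for the limit of this distance as the premium rate grows.

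*Keywords:* optimal dividend, phase-type distribution, phase-wise barrier, transition graph.

*2020 MSC:* 91G05, 93E20, 60J28.

## 1. Introduction

The study of optimal dividends began with De Finetti (1957). In the compound Poisson model the optimal strategy is in general a band strategy; see Azcue and Muler (2005). For renewal arrivals, Albrecher and Hartinger (2006) found that a constant barrier can fail to be optimal. Mishura and Schmidli (2012) let the barrier depend on the observed phase of a generalized Erlang interclaim time, and proved that such a strategy is optimal for exponential claims. Tian and Liu (2020) considered phase-type interclaim times. They proved optimality for two phases and studied more phases by an iteration algorithm. Recently, Miao (2026) proved that an age-dependent barrier is optimal for exponential claims when no phases are observed.

Tian and Liu (2020) also found that the phase with the highest barrier has the highest claim intensity. Their tables show more: in every example, *all* the barriers are ordered like the claim intensities. Is this a general law? If not, which rankings of the barriers are possible?

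We have not found this question in the literature. In other Markov-modulated problems, skip-free or stochastically monotone transitions are known to be sufficient for monotonicity in the modulating state; see Kumar et al. (2013) and Assing et al. (2014). In a two-regime dividend model with non-exponential discounting, Chen et al. (2026) observed numerically that the two barriers change order with the switching speed. Here we give conditions that are necessary and sufficient, for any number of phases. Fix the claim intensities $\mu_1,\dots,\mu_n$ and the directed graph $\Gamma$ of possible transitions, and let the rates on the edges of $\Gamma$ vary. We treat exponential and general claims separately.

For exponential claims with mean $1/\beta$, we attach to each phase an *effective intensity*, which fixes the rank of its barrier. We find the exact range of the vector of effective intensities (Theorem 4.1). It follows that, for a premium rate above an explicit bound, the strict rankings that occur are exactly the *search orders*. In a search order, each phase either has an edge to a higher ranked phase or has a larger intensity than every lower ranked phase (Theorem 4.3). For a complete graph with distinct intensities, the barriers below the highest one can therefore appear in any order. If $\mu_i>0$, we further show that the barrier of phase $i$ lies at most $(\max_j\mu_j/\mu_i-1)/\beta$ below the highest barrier, and that this bound is sharp. The distance tends to $\beta^{-1}\log(\max_j\mu_j/\mu_i)$ as the premium rate grows (Theorem 4.4).

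For general claims, the barrier of a phase means the level above which all capital is paid out. We show that if phase $i$ is ranked strictly above phase $k$, then some path of phases ranked above $k$ leads from $i$ to a phase of intensity greater than $\mu_k$ (Theorem 5.1). When all intensities are positive, this is the only restriction on strict rankings that holds for every claim distribution (Theorem 5.3). As a consequence, if $\mu_1<\dots<\mu_n$, the barriers follow the intensities for all rates and all other parameters exactly when $\Gamma$ has no edge $i\to j$ with $j\ge i+2$ (Corollary 5.5).

Section 2 sets up the model. Section 3 computes the optimal barriers for exponential claims from an initial value problem. Sections 4 and 5 treat the rankings for exponential and for general claims. Section 6 concludes.

## 2. Model and assumptions

Under a dividend strategy $D$, the surplus is
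$$X^D_t=x+ct-\sum_{k=1}^{N_t}Y_k-D_t .$$
Here $c>0$ is the premium rate and $N$ counts the claims. The claim sizes $Y_k$ are i.i.d. with distribution $G$ on $(0,\infty)$ and are independent of the arrivals and the phases.

The arrivals are driven by an observed phase in $E=\{1,\dots,n\}$. In phase $i$, a transition to phase $j\ne i$ without a claim occurs at rate $\lambda_{ij}\ge0$, and a claim occurs at rate $\mu_i\ge0$. After a claim, the phase is drawn afresh from the probability row vector $\boldsymbol\pi$. The discount rate is $\delta>0$. Put
$$\lambda_i=\mu_i+\sum_{j\ne i}\lambda_{ij},\qquad \kappa_i=\lambda_i+\delta,\qquad \mu^*=\max_i\mu_i .$$
Sums over $j$ always run over phases. Let $\mathbf T$ be the matrix with off-diagonal entries $\lambda_{ij}$ and diagonal entries $-\lambda_i$. The interclaim times are then phase-type with representation $(\boldsymbol\pi,\mathbf T)$.

The *transition graph* $\Gamma$ has an edge $i\to j$ when $\lambda_{ij}>0$. We say that $\mathbf T$ has *type* $(\Gamma,\boldsymbol\mu)$, where $\boldsymbol\mu=(\mu_1,\dots,\mu_n)^\top$. Paths are directed and may have length zero. We assume that from every phase some path leads to a phase with positive claim intensity, so that the interclaim times are finite.

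A strategy is admissible if it is predictable and nondecreasing and never pays more than the current surplus. Let $V_i(x)$ be the supremum of the expected discounted dividends paid before ruin, starting from phase $i$ and capital $x\ge0$. The *phase-wise barrier strategy* with barriers $b_1,\dots,b_n$ pays out everything above $b_i$ while the phase is $i$, and nothing else. For any functions $f_1,\dots,f_n$, write
$$\bar f=\sum_j\pi_jf_j,\qquad f_{n+1}(x)=\int_{(0,x]}\bar f(x-s)\,dG(s).$$

Put $h_i(x)=V_i(x)-x$. This function is nondecreasing and takes values in $[0,c/\delta]$. It is continuous, because retaining the premiums for a time $\varepsilon/c$ gives $V_i(x)\ge e^{-\kappa_i\varepsilon/c}V_i(x+\varepsilon)$.

We use the standard dynamic programming principle at the first transition or claim; compare Tian and Liu (2020, Proposition 5.3) and Miao (2026, Proposition 3.2). It states that
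$$V_i(x)=\sup_z\Big\{\int_{[0,\infty)}e^{-\kappa_is}\,dD_s+\int_0^\infty e^{-\kappa_is}\Big(\sum_{j\ne i}\lambda_{ij}V_j(z_s)+\mu_iV_{n+1}(z_s)\Big)ds\Big\}.$$
The supremum is over deterministic paths $z\ge0$ for which $D_s=x+cs-z_s$ is nonnegative and nondecreasing, with $D_{0-}=0$. Integration by parts turns this into
$$h_i(x)=\sup_z\int_0^\infty e^{-\kappa_is}H_i(z_s)\,ds, \tag{2.1}$$
where
$$H_i(x)=c+\sum_{j\ne i}\lambda_{ij}h_j(x)+\mu_i\big(V_{n+1}(x)-x\big)-\delta x. \tag{2.2}$$

**Definition 2.1.** The *barrier of phase $i$* is
$$b_i^*=\inf\{b\ge0: h_i\text{ is constant on }[b,\infty)\}.$$
A *ranking* is an enumeration $\sigma=(\sigma_1,\dots,\sigma_n)$ of $E$. It *occurs* in a model if $b^*_{\sigma_1}>b^*_{\sigma_2}>\dots>b^*_{\sigma_n}$.

For general $G$, an optimal strategy may also pay dividends in bands below $b_i^*$. In every model that we construct, however, the phase-wise barrier strategy with barriers $b_i^*$ is optimal.

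The next lemma is the fixed-point form of formula (5.3) in the algorithm of Tian and Liu (2020).

**Lemma 2.2.** *The barrier $b_i^*$ is the smallest maximizer of $H_i$ on $[0,\infty)$, and $\kappa_ih_i(b_i^*)=H_i(b_i^*)$.*

*Proof.* The function $V_{n+1}$ is nondecreasing, right-continuous and at most $x+c/\delta$. Hence $H_i$ is upper semicontinuous and tends to $-\infty$, so it has a smallest maximizer $m$.

For $x\ge m$, the path $z\equiv m$ is optimal in (2.1), and $h_i(x)=H_i(m)/\kappa_i$. For $x<m$, every path stays in $[0,(x+m)/2]$ until time $(m-x)/(2c)$. The maximum of $H_i$ on that interval is less than $H_i(m)$, so $h_i(x)<H_i(m)/\kappa_i$. ∎

Define
$$\mathcal L_if=cf_i'+\sum_{j\ne i}\lambda_{ij}f_j+\mu_if_{n+1}-\kappa_if_i .$$
We need the usual verification result in the following form.

**Lemma 2.3.** *Let $b_i\ge0$ and $f_i\in C^1[0,\infty)$ for $i\in E$. Suppose that, for every $i$,*

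- *$f_i'>1$ on $[0,b_i)$ and $f_i'=1$ on $[b_i,\infty)$;*
- *$\mathcal L_if=0$ on $[0,b_i]$ and $\mathcal L_if\le0$ on $[b_i,\infty)$.*

*Then $V_i=f_i$ and $b_i^*=b_i$, and the phase-wise barrier strategy with these barriers is optimal.*

*Proof.* Put $\tilde h_i(x)=f_i(x)-x$, and form $\tilde H_i$ from $f$ as in (2.2). Then $\mathcal L_if=c\tilde h_i'-\kappa_i\tilde h_i+\tilde H_i$. Hence, along any path $z$,
$$e^{-\kappa_is}\tilde h_i(z_s)+\int_0^se^{-\kappa_ir}\tilde H_i(z_r)\,dr\le\tilde h_i(x),$$
with equality for the barrier path $z_s=\min(x+cs,b_i)$.

Letting $s\to\infty$, we see that $\tilde h$ solves (2.1). It also solves the linear equation in which the supremum is replaced by the barrier path. Each equation has at most one bounded solution, because the difference $d$ of two solutions satisfies $\|d\|_\infty\le\max_i(\lambda_i/\kappa_i)\|d\|_\infty$. The first equation is solved by $h$, and the second by the value of the barrier strategy minus $x$. The assertions follow. ∎

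We record three formulas for later use. Suppose that $f_i'=1+\delta W_i$ with $W_i$ Lipschitz, and that $f_{n+1}$ is absolutely continuous with $f_{n+1}'=1+\delta U$. Then, almost everywhere,
$$(\mathcal L_if)'=\delta\Big(cW_i'+\sum_{j\ne i}\lambda_{ij}W_j+\mu_iU-1-\kappa_iW_i\Big). \tag{2.3}$$
Let $\mathbf e$ be the column vector of ones, and let $\mathbf R=(\delta\mathbf I-\mathbf T)^{-1}$, a nonnegative matrix. Since $f_{n+1}(0)=0$, we have $\mathcal L_if(0)=0$ for all $i$ if and only if
$$\mathbf f(0)=c\,\mathbf R\big(\mathbf e+\delta\mathbf W(0)\big). \tag{2.4}$$
Finally, the identity $\mathbf R(\delta\mathbf e+\boldsymbol\mu)=\mathbf e$ gives
$$\frac{\mathbf e}{\mu^*+\delta}\le\mathbf R\mathbf e\le\frac{\mathbf e}{\delta},\qquad\boldsymbol\pi\mathbf R\boldsymbol\mu<1. \tag{2.5}$$

## 3. The optimal phase-wise barriers

In Sections 3 and 4, $G(x)=1-e^{-\beta x}$. We measure capital downwards from the highest barrier and call this coordinate the *depth* $y$. In this coordinate the free boundary problem becomes an initial value problem:
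$$
\begin{aligned}
u'&=\beta\Big(u-\sum_j\pi_jw_j\Big), & u(0)&=1/\mu^*,\\
c\,w_i'&=(P_i-\kappa_iw_i)^+, & w_i(0)&=0,
\end{aligned}
\tag{3.1}
$$
where
$$P_i=\sum_{j\ne i}\lambda_{ij}w_j+\mu_iu-1 .$$
The right-hand side is globally Lipschitz, so there is a unique $C^1$ solution on $[0,\infty)$. We will see that $1+\delta w_i$ and $1+\delta u$ are the derivatives of $V_i$ and $V_{n+1}$ at depth $y$.

**Lemma 3.1.** *For any nonnegative rates with $\mu^*>0$, the following hold.*

*(i) $0\le w_i\le u-1/\mu^*$ and $\beta/\mu^*\le u'\le\beta u$.*

*(ii) $P_i$ is nondecreasing and has at most one zero $y_i$; put $y_i=\infty$ if it has none. Up to $y_i$ we have $P_i\le0$ and $w_i=0$. On $(y_i,\infty)$ we have $w_i>0$ and $cw_i'=P_i-\kappa_iw_i$.*

*(iii) Under the path assumption of Section 2, every $y_i$ is finite.*

*Proof.* (i) Each $w_i$ is nondecreasing, hence nonnegative. Put $\zeta_i=u-1/\mu^*-w_i$. Then $u'=\beta(1/\mu^*+\sum_j\pi_j\zeta_j)$ and
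$$P_i-\kappa_iw_i=\sum_{j\ne i}\lambda_{ij}(\zeta_i-\zeta_j)+\mu_i\zeta_i-\Big(1-\frac{\mu_i}{\mu^*}\Big)-\delta w_i .$$
At a point where all $\zeta_j\ge0$ and $\zeta_i=0$, we therefore have $w_i'=0$ and $\zeta_i'=u'>0$. So all the $\zeta_i$ are positive just after $0$, and there is no first positive point at which one of them vanishes. This proves (i).

(ii) By (i), $P_i$ is nondecreasing, and $P_i(0)\le0$. Let $y_i=\inf\{y:P_i(y)>0\}$. Up to $y_i$ we have $w_i'=0$.

If $y_i<\infty$, consider the linear equation $cw'=P_i-\kappa_iw$ with $w(y_i)=0$. For $y>y_i$, its solution satisfies
$$0<\kappa_iw(y)\le P_i(y)\big(1-e^{-\kappa_i(y-y_i)/c}\big)<P_i(y).$$
It thus also solves the equation for $w_i$ in (3.1), and so it equals $w_i$. In particular, $w_i$ is strictly increasing after $y_i$.

If $P_i(y)=0$, then $\mu_i>0$ or $\lambda_{ij}w_j(y)>0$ for some $j$. In either case $P_i>0$ on $(y,\infty)$. Hence $y=y_i$.

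(iii) By (i), $u\to\infty$. If $P_i\to\infty$, then $w_i\to\infty$ by the linear equation. Now $P_i\to\infty$ if $\mu_i>0$, and also if there is an edge $i\to j$ with $w_j\to\infty$. Induction along paths gives $P_i\to\infty$ for all $i$. ∎

**Theorem 3.2.** *The function*
$$\Xi(y)=\beta c\,\boldsymbol\pi\mathbf R\big(\mathbf e+\delta\mathbf w(y)\big)-1-\delta u(y)$$
*decreases strictly to $-\infty$. Let $B$ be its zero if $\Xi(0)>0$, and let $B=0$ otherwise. Then*
$$b_i^*=(B-y_i)^+,$$
*and the phase-wise barrier strategy with these barriers is optimal.*

*Proof.* Put $P_i^-=\max(-P_i,0)\in[0,1]$. By Lemma 3.1(ii),
$$cw_i'=P_i-\kappa_iw_i+P_i^-. \tag{3.2}$$
In vector form, $c\mathbf w'=u\boldsymbol\mu-(\delta\mathbf I-\mathbf T)\mathbf w-(\mathbf e-\mathbf P^-)$. Hence, by (2.5),
$$\frac{\Xi'}{\beta\delta}=-(1-\boldsymbol\pi\mathbf R\boldsymbol\mu)u-\boldsymbol\pi\mathbf R(\mathbf e-\mathbf P^-)\le-\frac{1-\boldsymbol\pi\mathbf R\boldsymbol\mu}{\mu^*}<0 .$$

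Suppose that $\Xi(0)>0$. For $y<0$, put $w_i(y)=0$ and $u(y)=e^{\beta y}/\mu^*$. The equations (3.1) and (3.2) remain valid there. Let $W_i(x)=w_i(B-x)$ and $U(x)=u(B-x)$, and define $f_i$ by $f_i'=1+\delta W_i$ and (2.4).

The function $\varphi=\bar f-(1+\delta U)/\beta$ satisfies $\varphi(0)=\Xi(B)/\beta=0$. The first equation in (3.1) gives
$$\varphi'=1+\delta U=\beta(\bar f-\varphi).$$
Thus $\varphi$ is the exponential convolution $f_{n+1}$, and $f_{n+1}'=1+\delta U$. By (2.3) and (3.2),
$$(\mathcal L_if)'(x)=-\delta P_i^-(B-x).$$
This is zero for $x<B-y_i$ and nonpositive everywhere. Since $\mathcal L_if(0)=0$, Lemma 2.3 applies with $b_i=(B-y_i)^+$.

Suppose that $\Xi(0)\le0$. Take $W_i=0$ and $\mathbf f(0)=c\mathbf R\mathbf e$. Then
$$f_{n+1}'(x)=1+(\beta\bar f(0)-1)e^{-\beta x}\le1+\delta/\mu^*.$$
By (2.3), $(\mathcal L_if)'\le0$, so Lemma 2.3 applies with all $b_i=0$. ∎

**Remark 3.3.** We have $y_i=0$ exactly when $\mu_i=\mu^*$, so $B=\max_jb_j^*$. Between consecutive depths $y_i$, the system (3.1) is linear with constant coefficients. All the barriers are therefore found from matrix exponentials and at most $n$ monotone scalar equations. The phases enter from the top down, as in the algorithm of Varaiya et al. (1985) for Gittins indices.

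The optimality assertion of Theorem 3.2 is the one explored numerically by Tian and Liu (2020), and it is the observed-phase counterpart of the theorem of Miao (2026). What we need below is the formula for the barriers.

## 4. Exponentially distributed claim sizes

### 4.1. The effective intensities

Define the *effective intensity* of phase $i$ by $\theta_i=1/u(y_i)$. If $b_i^*>0$, this means that $V_{n+1}'(b_i^*)=1+\delta/\theta_i$. The equation $P_i(y_i)=0$ reads
$$\sum_{j\ne i}\lambda_{ij}w_j(y_i)=1-\frac{\mu_i}{\theta_i}. \tag{4.1}$$
In particular, $\theta_i=\mu_i$ for a phase without outgoing edges.

Since $u$ is strictly increasing, $b_i^*>b_j^*$ implies $\theta_i>\theta_j$. The converse holds when $b_i^*>0$. Moreover, (2.5) gives $\Xi(y_i)\ge\beta c/(\mu^*+\delta)-1-\delta/\theta_i$. Hence
$$b_i^*>0\quad\text{whenever}\quad\beta c>(\mu^*+\delta)(1+\delta/\theta_i). \tag{4.2}$$

Call $i$ a *peak* of a vector $\boldsymbol\theta$ if $\Gamma$ has no edge $i\to j$ with $\theta_j>\theta_i$.

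**Theorem 4.1.** *Fix $c,\delta,\beta,\boldsymbol\pi,\Gamma$ and $\boldsymbol\mu$. A vector $\boldsymbol\theta\in(0,\infty)^n$ is the vector of effective intensities of some $\mathbf T$ of type $(\Gamma,\boldsymbol\mu)$ if and only if*
$$\theta_i=\mu_i\ \text{ at every peak},\qquad\theta_i>\mu_i\ \text{ at every other phase}. \tag{4.3}$$

*Proof.* By Lemma 3.1, $w_j(y_i)>0$ if and only if $y_j<y_i$, that is, $\theta_j>\theta_i$. So the left side of (4.1) is zero at a peak and positive elsewhere. This proves necessity.

Conversely, let $\boldsymbol\theta$ satisfy (4.3). Label the phases so that $\theta_1\ge\dots\ge\theta_n$. Phase $1$ is a peak, so $\theta_k\le\theta_1=\mu_1\le\mu^*$ for all $k$.

Start with all transition rates equal to zero. We choose the rates out of phases $1,\dots,n$ in turn, keeping $\boldsymbol\mu$ fixed. Parts (i) and (ii) of Lemma 3.1 apply at every stage. Suppose that, before step $k$,

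- for $i<k$, the rates out of $i$ are positive exactly on the edges of $\Gamma$, and $y_i$ is finite with $u(y_i)=1/\theta_i$;
- for $i\ge k$, all transition rates out of $i$ are zero.

Let $\bar y\ge0$ be the point where $u(\bar y)=1/\theta_k$. Then $y_i\le\bar y$ for $i<k$. For $j\ge k$ we have $\mu_j\le\theta_j\le\theta_k$, so $P_j=\mu_ju-1\le0$ and $w_j=0$ on $[0,\bar y]$. Thus, for every $j$,
$$w_j(\bar y)>0\iff\theta_j>\theta_k .$$

It follows that the linear equation
$$\sum_{j\ne k}\lambda_{kj}w_j(\bar y)=1-\frac{\mu_k}{\theta_k}$$
has a solution $(\lambda_{kj})_j$ that is positive on the edges out of $k$ and zero elsewhere. Indeed, if $k$ is a peak, both sides vanish for any such rates. Otherwise both sides are positive, and we rescale the rates.

Insert these rates. Only the equation for $w_k$ in (3.1) changes. Along the old solution, the new $P_k$ is nondecreasing and vanishes at $\bar y$, so $w_k=0$ still solves its equation on $[0,\bar y]$. By uniqueness, the whole solution is unchanged on $[0,\bar y]$. Hence $y_1,\dots,y_{k-1}$ are unchanged and $y_k=\bar y$. This completes the induction. ∎

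Note that the set described by (4.3) does not depend on $c$, $\delta$, $\beta$ or $\boldsymbol\pi$.

### 4.2. The rankings of the barriers

**Definition 4.2.** A ranking $\sigma$ is a *search order* of $(\Gamma,\boldsymbol\mu)$ if, for every $k$, at least one of the following holds:

(a) $\Gamma$ has an edge from $\sigma_k$ to one of $\sigma_1,\dots,\sigma_{k-1}$;

(b) $\mu_{\sigma_k}>\mu_{\sigma_l}$ for all $l>k$.

In other words, the phases are visited by a search that follows edges backwards from the phases already visited. At any step the search may instead restart at the unvisited phase of strictly largest intensity.

Let $\mu_*$ be the smallest positive claim intensity.

**Theorem 4.3.** *For exponential claims, every ranking that occurs is a search order. Conversely, fix $c,\delta,\beta$ and $\boldsymbol\pi$ with*
$$\beta c>(\mu^*+\delta)(1+\delta/\mu_*). \tag{4.4}$$
*Then every search order occurs for some $\mathbf T$ of type $(\Gamma,\boldsymbol\mu)$, with all barriers positive.*

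*Proof.* If $\sigma$ occurs, then $\theta_{\sigma_1}>\dots>\theta_{\sigma_n}$. If (a) fails for $k$, then $\sigma_k$ is a peak. So for $l>k$,
$$\mu_{\sigma_k}=\theta_{\sigma_k}>\theta_{\sigma_l}\ge\mu_{\sigma_l}.$$

Conversely, let $\sigma$ be a search order. Choose $\eta\in(0,\mu_*)$ with $\beta c>(\mu^*+\delta)(1+\delta/\eta)$, and put $M_k=\max\{\eta,\mu_{\sigma_k},\dots,\mu_{\sigma_n}\}$. This sequence is nonincreasing.

If (a) fails for some $k<n$, then (b) gives $M_k=\mu_{\sigma_k}>M_{k+1}$. If (a) fails for $k=n$, then $\sigma_n$ has no outgoing edge, so $\mu_{\sigma_n}>0$ and $M_n=\mu_{\sigma_n}$. Define
$$\theta_{\sigma_k}=\begin{cases}M_k+(n+1-k)\varepsilon,&\text{if (a) holds for }k,\\ M_k,&\text{otherwise.}\end{cases}$$
For small $\varepsilon>0$, this sequence is strictly decreasing in $k$. Its peaks are the phases at which (a) fails, so (4.3) holds.

Theorem 4.1 provides a matrix $\mathbf T$ with these effective intensities. They are all at least $\eta$, so the barriers are positive by (4.2). Hence $\sigma$ occurs. ∎

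Some lower bound on $c$ is needed, since by Theorem 3.2 all barriers vanish when $c$ is small. For $n=1$, (4.4) is exactly the condition $\beta c\mu_1>(\mu_1+\delta)^2$ for a positive barrier.

Suppose that the intensities are distinct and (4.4) holds. If $\Gamma$ has no edges, only the ranking by intensities occurs. If $\Gamma$ is complete, exactly $(n-1)!$ rankings occur, namely all those that begin with the phase of highest intensity.

### 4.3. The distances between the barriers

**Theorem 4.4.** *Let the claims be exponential and let $\mu_i>0$.*

*(i) For all values of the other parameters,*
$$\max_jb_j^*-b_i^*\le\frac1\beta\Big(\frac{\mu^*}{\mu_i}-1\Big).$$
*For any given $\beta$ and $\mu^*>\mu_i$, there are three-phase models that come arbitrarily close to equality.*

*(ii) If $\mathbf T,\boldsymbol\pi,\delta,\beta$ are fixed and $c\to\infty$, then*
$$\max_jb_j^*-b_i^*=\frac1\beta\log\frac{\mu^*}{\mu_i}+O(1/c).$$

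*Proof.* (i) The left side equals $\min(B,y_i)$. By Lemma 3.1(i) and (4.3),
$$\frac{1+\beta y_i}{\mu^*}\le u(y_i)\le\frac1{\mu_i}. \tag{4.5}$$
This gives the bound.

For sharpness, fix $0<\mu_2<\mu^*$. Take three phases and no edges, with
$$\boldsymbol\mu=(\mu^*,\mu_2,\varepsilon^3)^\top,\quad\boldsymbol\pi=(1-2\varepsilon,\varepsilon,\varepsilon),\quad c=\varepsilon,\quad\delta=\varepsilon^3 .$$
Then $u(y_2)=1/\mu_2$. Keeping only the contribution of phase $3$ to $\boldsymbol\pi\mathbf R\mathbf e$ gives
$$\Xi(y_2)\ge\frac{\beta}{2\varepsilon}-1-\frac{\varepsilon^3}{\mu_2}>0$$
for small $\varepsilon$. Hence $b_1^*-b_2^*=y_2$.

With $\zeta_1=u-1/\mu^*-w_1$, we have $\mu^*\zeta_1=cw_1'+\delta w_1$. On $[0,y_2]$ we have $w_1\le1/\mu_2$, and $y_2$ is bounded by (4.5). Therefore $\int_0^{y_2}\zeta_1\,dy=O(\varepsilon)$. Integrating the inequality $u'\le\beta(1/\mu^*+\zeta_1+2\varepsilon w_1)$ yields
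$$\frac1{\mu_2}-\frac1{\mu^*}\le\frac{\beta y_2}{\mu^*}+O(\varepsilon).$$
Thus $y_2\to(\mu^*/\mu_2-1)/\beta$ as $\varepsilon\to0$.

(ii) By (4.5), $y_i$ stays in a fixed compact interval. On that interval, Lemma 3.1(i) gives $u\le e^{\beta y}/\mu^*$ and $0\le cw_j'\le\lambda_ju$. Hence $w_j=O(1/c)$, and then $u=e^{\beta y}/\mu^*+O(1/c)$, uniformly on the interval.

The equation $P_i(y_i)=0$ becomes $\mu_ie^{\beta y_i}/\mu^*=1+O(1/c)$. Finally, $b_i^*>0$ for large $c$ by (4.2), so the distance equals $y_i$. ∎

### 4.4. Examples

The decimal values below are rounded and are not used in any proof.

**Example 4.5.** By Theorem 4.4(ii), for fixed $\mathbf T$ and large $c$, phases with different positive intensities are ranked by intensity. The following table compares the limiting distances with those reported by Tian and Liu (2020), where $\beta=1$.

| Their example | $\mu^*/\mu_i$ | Reported distance | $\log(\mu^*/\mu_i)$ |
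|---|---|---|---|
| 4.5 | 8/5 | 0.440 | 0.470 |
| 5.4 | 6/3 | 0.65 | 0.693 |
| 5.4 | 6/2 | 0.99 | 1.099 |
| 5.5 | 4/2 | 0.647 | 0.693 |
| 5.5 | 4/1 | 1.280 | 1.386 |
| 5.6 | 5/2 | 0.904 | 0.916 |
| 5.6 | 5/1 | 1.304 | 1.609 |

**Example 4.6.** Changing a single rate can destroy the ranking by intensities. Example 5.4 of Tian and Liu (2020) has $c=21.4$, $\delta=0.1$, $\beta=1$, $\boldsymbol\pi=(0.2,0.3,0.5)$ and
$$\mathbf T=\begin{pmatrix}-10&5&2\\2&-12&4\\2&4&-8\end{pmatrix},\qquad\boldsymbol\mu=\begin{pmatrix}3\\6\\2\end{pmatrix}.$$
Its ranking is $(2,1,3)$. Until a second barrier is reached, (3.1) reduces to
$$u'=u-0.3w_2,\qquad21.4\,w_2'=6u-1-12.1w_2 .$$
Along this solution, $P_1=5w_2+3u-1$ vanishes at $y\approx0.641$, where $u\approx0.3155$ and $w_2\approx0.01072$. At that point, $P_3=\lambda_{32}w_2+2u-1$ is positive once $\lambda_{32}$ exceeds about $34.4$. So raising $\lambda_{32}$ from $4$ to $40$, with $\boldsymbol\mu$ fixed, gives $b_2^*>b_3^*>b_1^*$, although $\mu_3<\mu_1$.

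## 5. Generally distributed claim sizes

### 5.1. A necessary condition

**Theorem 5.1.** *Let $G$ be any distribution on $(0,\infty)$. If $b_i^*>b_k^*$, then there is a path from $i$ to a phase of intensity greater than $\mu_k$ on which every barrier exceeds $b_k^*$.*

*Proof.* Fix $k$, and put $\Delta_j=\sup h_j-h_j(b_k^*)\ge0$. Then $\Delta_j>0$ if and only if $b_j^*>b_k^*$. Let $A$ be the set of phases with $\Delta_j>0$ from which no path of the stated kind starts.

Suppose that $A$ is nonempty, and choose $i\in A$ with $\Delta_i$ maximal. Then $\mu_i\le\mu_k$, since otherwise the path of length zero would qualify. Every $j$ with $\lambda_{ij}>0$ either lies in $A$ or has $\Delta_j=0$. In both cases $\Delta_j\le\Delta_i$.

Let $d=\big(V_{n+1}(b_i^*)-b_i^*\big)-\big(V_{n+1}(b_k^*)-b_k^*\big)$. By Lemma 2.2, $H_k(b_i^*)\le H_k(b_k^*)$. The $h_j$ are nondecreasing, so $\mu_kd\le\delta(b_i^*-b_k^*)$. Since $0\le\mu_i\le\mu_k$ and the right side is positive, also
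$$\mu_id\le\delta(b_i^*-b_k^*).$$

The constant path in (2.1) gives $\kappa_ih_i(b_k^*)\ge H_i(b_k^*)$. Using Lemma 2.2 and (2.2), we obtain
$$\kappa_i\Delta_i\le H_i(b_i^*)-H_i(b_k^*)\le\sum_{j\ne i}\lambda_{ij}\Delta_j\le\lambda_i\Delta_i .$$
This is impossible, because $\kappa_i>\lambda_i$ and $\Delta_i>0$. ∎

In particular, a phase of highest intensity has the highest barrier for every claim distribution. For generalized Erlang interclaim times, where $\Gamma$ is $1\to2\to\dots\to n$ and only $\mu_n$ is positive, the theorem gives $b_1^*\le\dots\le b_n^*$ for every claim distribution.

**Definition 5.2.** A ranking $\sigma$ is an *escape order* of $(\Gamma,\boldsymbol\mu)$ if, whenever $l<k$, some path inside $\{\sigma_1,\dots,\sigma_{k-1}\}$ leads from $\sigma_l$ to a phase of intensity greater than $\mu_{\sigma_k}$.

Every search order is an escape order. To see this, follow edges to higher ranked phases until condition (a) of Definition 4.2 fails, and then apply (b).

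### 5.2. The sufficiency

**Theorem 5.3.** *Assume that all $\mu_i>0$, and fix any $c,\delta$ and $\boldsymbol\pi$. A ranking occurs for some claim distribution $G$ and some $\mathbf T$ of type $(\Gamma,\boldsymbol\mu)$ if and only if it is an escape order.*

*For each escape order, $G$ and $\mathbf T$ can moreover be chosen so that $G$ has a bounded positive density with an exponential tail, the net profit condition holds, all barriers are positive, and the phase-wise barrier strategy with these barriers is optimal.*

Necessity follows from Theorem 5.1. For sufficiency, we first design the function $u$ of Section 3 freely, and then find a claim density that produces it. Label the phases so that the escape order is $(1,2,\dots,n)$.

A *configuration* on $S=\{1,\dots,k\}$ consists of

- points $0=y_1<\dots<y_k<L$ and a positive step function $u$ on $[0,L]$;
- rates $q_{ij}\ge0$, for $i\ne j$ in $S$, that vanish off the edges of $\Gamma$;
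- numbers $r_i\ge0$, for $i\in S$.

It determines continuous functions $w_i$ by $w_i=0$ on $[0,y_i]$ and, on $(y_i,L]$,
$$w_i'=P_i-\Big(r_i+\sum_{j\ne i}q_{ij}\Big)w_i,\qquad\text{where }P_i=\sum_{j\ne i}q_{ij}w_j+\mu_iu-1. \tag{5.1}$$
The function $P_i$ is defined by this formula on all of $[0,L]$. We call the configuration *good* if

(A) for every $i\in S$, $P_i(y_i+)>0$ and $w_i>0$ on $(y_i,L]$;

(B) for every $i\in S$ with $i>1$, $P_i(y_i-)<0$ and $\int_y^{y_i}P_i(s)\,ds<0$ for $0\le y<y_i$.

A good configuration stays good under small changes of the $q_{ij}$ and $r_i$. Indeed, $w_i$ and $P_i$ change by uniformly small amounts on $[0,L]$. The strict signs of $P_i(y_i\pm)$ then preserve (A) and (B) in a fixed neighbourhood of $y_i$. Compactness preserves them outside that neighbourhood.

**Lemma 5.4.** *There is a good configuration on $E$ with all $r_i=0$ and with $q_{ij}>0$ on every edge of $\Gamma$.*

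*Proof.* We add the phases one at a time, keeping $r_i=0$ and the following property.

(C) Every phase with a positive outgoing rate $q_{ij}$ is joined, by a path of positive rates, to a phase of strictly larger claim intensity.

For $S=\{1\}$, take $L=1$ and a constant $u>1/\mu_1$. Now suppose that we have a good configuration on $S=\{1,\dots,k-1\}$ that satisfies (C).

*Step 1: new rates.* Consider the edges $i\to j$ of $\Gamma$ inside $S$ with $\mu_i\le\mu_k$ and $q_{ij}=0$. Give them positive rates, so small that the configuration stays good.

Let $i\in S$ have $\mu_i\le\mu_k$. By the escape property, a path inside $S$ leads from $i$ to a phase of intensity greater than $\mu_k$. Stop the path at the first such phase. All its edges now have positive rates, so (C) still holds.

Let $\mathbf Q$ be the generator on $S$ with off-diagonal entries $q_{ij}$ and zero row sums. By the previous paragraph, every absorbing state of $\mathbf Q$ has intensity greater than $\mu_k$. By repeated use of (C), an absorbing state can be reached from every state. So the mean absorption times are bounded by some $C<\infty$.

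Choose $u_0>0$ such that $\mu_ku_0<1$, and $\mu_ju_0\ge1$ whenever $\mu_j>\mu_k$. The entries of $u_0\boldsymbol\mu-\mathbf e$ are at least $-1$, and they are nonnegative at absorbing states. Therefore, with vectors restricted to $S$,
$$\int_0^se^{\mathbf Qt}(u_0\boldsymbol\mu-\mathbf e)\,dt\ge-C\mathbf e\qquad\text{for all }s\ge0. \tag{5.2}$$

*Step 2: the new phase.* Choose $M$ with $M\mu_i-1>C$ for all $i\in E$. For a point $y_k>L+1$ to be chosen below, extend $u$ by
$$u=M\ \text{ on }(L,L+1],\qquad u=u_0\ \text{ on }(L+1,y_k],\qquad u=M\ \text{ on }(y_k,y_k+1].$$
Add phase $k$ with zero rates into it and out of it, and take $y_k+1$ as the new right endpoint.

For the old phases nothing changes on $[0,L]$. Beyond $L$, they satisfy $\mathbf w'=\mathbf Q\mathbf w+u\boldsymbol\mu-\mathbf e$. The matrices $e^{\mathbf Qt}$ are stochastic, so $\mathbf w$ is positive on $[L,L+1]$ and every entry of $\mathbf w(L+1)$ exceeds $C$. By (5.2), $\mathbf w$ stays positive on $[L+1,y_k]$, however large $y_k$ is. It also stays positive on $[y_k,y_k+1]$, where $u\boldsymbol\mu-\mathbf e$ is positive. Thus the old phases satisfy (A) and (B).

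For the new phase, $P_k=\mu_ku-1$. This is a positive constant after $y_k$, which gives (A). It is a negative constant on $(L+1,y_k)$, which gives (B) if $y_k$ is large enough. This completes the induction.

Once $S=E$, give small positive rates to all remaining edges of $\Gamma$. ∎

*Proof of Theorem 5.3.* Take the configuration of Lemma 5.4. For small $\varepsilon>0$, replace $r_i=0$ by $r_i=\varepsilon(\mu_i+\delta)/c$. The configuration stays good, and the $w_i$ are bounded uniformly in $\varepsilon$. Put
$$\lambda_{ij}=\frac{cq_{ij}}\varepsilon,\qquad B=\varepsilon L,\qquad b_i=\varepsilon(L-y_i).$$
Then $\mathbf T$ has type $(\Gamma,\boldsymbol\mu)$, and $B=b_1>\dots>b_n>0$. For $0\le x\le B$, define
$$W_i(x)=\frac\varepsilon c\,w_i\Big(L-\frac x\varepsilon\Big),\qquad U(x)=u\Big(L-\frac x\varepsilon\Big).$$
Let $W_i=0$ on $(B,\infty)$. Define $f_i$ by $f_i'=1+\delta W_i$ and (2.4), and put $a=\bar f(0)$. By (2.5), $a\ge c/(\mu^*+\delta)$.

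*The claim density.* On $[0,B]$, let $p$ solve the Volterra equation
$$a\,p(x)+\int_0^x\bar f'(x-s)p(s)\,ds=1+\delta U(x). \tag{5.3}$$
The integral operator has norm $O(\varepsilon)$ on bounded functions. So for small $\varepsilon$ there is a unique bounded solution, with a bound independent of $\varepsilon$. By (5.3), $ap\ge1-O(\varepsilon)>0$. Also $\rho:=\int_0^Bp(s)\,ds=O(\varepsilon)<1$. Extend $p$ to a probability density by
$$p(x)=\frac{1-\rho}{a}\,e^{-(x-B)/a},\qquad x>B,$$
and let $G$ be its distribution function.

With this $G$, the function $f_{n+1}$ is absolutely continuous, and its derivative is the left side of (5.3) for almost every $x>0$. Thus $f_{n+1}'=1+\delta U$ on $(0,B)$. On $(B,\infty)$ we have $ap+G=1$. So the same formula holds there if we define
$$U(x)=\int_0^x\sum_j\pi_jW_j(x-s)\,p(s)\,ds,\qquad x>B.$$
This is $O(\varepsilon)$ uniformly in $x$. Hence $U\le1/\mu^*$ on $(B,\infty)$ for small $\varepsilon$.

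*Verification.* By (2.3) and (5.1), almost everywhere,
$$\frac{(\mathcal L_if)'(x)}{\delta}=\begin{cases}0,&0<x<b_i,\\ P_i(L-x/\varepsilon),&b_i<x<B,\\ \mu_iU(x)-1\le0,&x>B.\end{cases}$$
Since $\mathcal L_if(0)=0$, we get $\mathcal L_if=0$ on $[0,b_i]$. For $b_i<x\le B$, property (B) gives
$$\mathcal L_if(x)=\delta\varepsilon\int_{L-x/\varepsilon}^{y_i}P_i(s)\,ds<0 .$$
Beyond $B$, the function $\mathcal L_if$ is nonincreasing. By (A), $f_i'>1$ on $[0,b_i)$, and $f_i'=1$ on $[b_i,\infty)$ by construction. Lemma 2.3 now shows that $b_i^*=b_i$ and that the barrier strategy is optimal.

*Net profit.* Let $\tau$ be an interclaim time. By (2.4) and (2.5),
$$\mathbb EY_1\le B+a=c\int_0^\infty e^{-\delta s}\,\mathbb P(\tau>s)\,ds+O(\varepsilon).$$
Since $\mathbb P(\tau>s)\ge e^{-\mu^*s}$, it follows that
$$c\,\mathbb E\tau-\mathbb EY_1\ge c\int_0^\infty(1-e^{-\delta s})e^{-\mu^*s}\,ds-O(\varepsilon).$$
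This is positive for small $\varepsilon$. ∎

### 5.3. The comparison of two given phases

**Corollary 5.5.** *Let the claim intensities be distinct, and let $i\ne k$. Fix an exponential claim distribution and parameters $c,\delta,\boldsymbol\pi$ satisfying (4.4). The following are equivalent.*

1. *For these parameters, $b_i^*\le b_k^*$ for every $\mathbf T$ of type $(\Gamma,\boldsymbol\mu)$.*
2. *For all $G,c,\delta,\boldsymbol\pi$, we have $b_i^*\le b_k^*$ for every $\mathbf T$ of type $(\Gamma,\boldsymbol\mu)$.*
3. *Every path from $i$ to a phase of intensity greater than $\mu_k$ passes through $k$.*

*In particular, let $\mu_1<\dots<\mu_n$. Then $b_1^*\le\dots\le b_n^*$ holds for all rates, in either sense, if and only if $\Gamma$ has no edge $i\to j$ with $j\ge i+2$.*

*Proof.* The path given by Theorem 5.1 avoids $k$, so 3 implies 2. Clearly 2 implies 1.

Suppose that 3 fails. Take a shortest path that avoids $k$ and leads from $i$ to a phase of intensity greater than $\mu_k$. Form a ranking as follows. First list all phases of intensity greater than $\mu_k$, by decreasing intensity. Next list the other phases of the path, in reverse order. Finally list the remaining phases, by decreasing intensity. This is a search order in which $i$ precedes $k$. By Theorem 4.3, statement 1 fails.

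For the last assertion, note that 3 holds for all $i<k$ exactly when no edge leads from $\{1,\dots,k-1\}$ to $\{k+1,\dots,n\}$. ∎

Thus exponential and general claims force the same comparisons between two phases. They need not allow the same rankings.

**Example 5.6.** Let $0<\mu_1<\mu_2<\mu_3<\mu_4$, and let $\Gamma$ be the Coxian graph $3\to2\to1\to4$. Every ranking that occurs begins with $4$. For exponential claims satisfying (4.4), exactly four rankings occur:
$$(4,3,2,1),\qquad(4,3,1,2),\qquad(4,1,3,2),\qquad(4,1,2,3).$$
The ranking $(4,2,1,3)$ is an escape order but not a search order. It occurs for a suitable claim distribution, but never for an exponential one. The remaining ranking $(4,2,3,1)$ occurs for no claim distribution.

## 6. Conclusion

The claim intensities identify the highest dividend barrier, while the possible rankings of the lower barriers depend on the transition graph. For exponential claims under (4.4), the strict rankings that occur are the search orders. For positive intensities and a freely chosen claim distribution, they are the escape orders. We have not proved the sufficiency part of the second statement when some intensities vanish, and we have not classified the rankings for a fixed non-exponential claim distribution.
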